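\documentclass[letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sz}[1]{\langle #1\rangle}

\begin{document}

\title{Minimal-Order Stabilization With Integer Coefficients Is Undecidable for Two-Input Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encrypted control calls for dynamic controllers whose state matrix is an integer matrix. A stabilizing controller of this kind is known to exist when its order is unrestricted. This paper shows that the least possible order cannot be computed. For discrete-time plants with rational coefficients, two inputs, and sufficiently many outputs, the existence of such a controller of order $m$ is undecidable for each fixed $m\ge 9$. Moreover, no algorithm estimates the least order for all two-input plants within a factor of $n^c$, where $n$ is the plant order and $c>0$ is an absolute constant. For every $m\ge1$, the order-$m$ problem is equivalent to deciding whether a semialgebraic subset of $\R^m$ contains an integer point. The number of inputs is sharp: for plants with rational coefficients and a single input or a single output, an algorithm that finds the least order is provided.
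\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how small the order of a stabilizing controller can be made when the controller must have integer coefficients. Consider a controllable and observable plant
\begin{equation}\label{eq:plant}
x_p^+=Ax_p+Bu,\qquad y=Cx_p
\end{equation}
of order $n$ in discrete time, and a controller
\begin{equation}\label{eq:ctr}
x_c^+=Fx_c+Gy,\qquad u=Hx_c+Jy
\end{equation}
of order $m\ge0$. The controller is \emph{stabilizing} if
\begin{equation*}
A_{\mathrm{cl}}:=\begin{bmatrix}A+BJC&BH\\ GC&F\end{bmatrix}
\end{equation*}
is Schur stable. We call it an \emph{integer controller} if $F\in\Z^{m\times m}$, while $G$, $H$, and $J$ may be any real matrices. The question is whether the least order $m^\star$ of a stabilizing integer controller can be computed from $(A,B,C)$.

The constraint on $F$ comes from encrypted control. An encrypted state is multiplied by $F$ at every time step, so a scale factor used to represent non-integer entries of $F$ would accumulate without bound \cite{CDC18}. Integer state matrices have been obtained by feeding the control input back to the controller \cite{KimTAC23}, by time-varying implementation \cite{CDC21}, and by non-minimal realization \cite{Tavazoei}. Lee, Lee, and Kim \cite{LLK} then proved that every single-input single-output (SISO) plant has a stabilizing integer controller. Their algorithm adds $n$ states at each iteration, and they point out that the resulting order can burden the encrypted implementation. It is thus natural to ask for a method that attains the least order, or at least comes close to it.

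For real $F$, stabilizability with a given order is decidable by quantifier elimination \cite{Tarski,ABJ}. The static case has recently been proved NP-hard \cite{Lofberg,Ahmadi,Barkai} and, in continuous time, complete for the existential theory of the reals \cite{Liu}. These results concern the running time of a decidable problem. To the best of our knowledge, it has not been known whether the problem with integer $F$ is decidable at all.

We show that it is not. For plants with rational matrices and two inputs, no algorithm decides whether $m^\star\le m$, for any fixed $m\ge9$. No algorithm approximates $m^\star$ within a factor of $n^c$ either, for an absolute constant $c>0$. In particular, any design method that succeeds on all these plants must return controllers of arbitrarily high order for some plants with $m^\star=10$. For each $m\ge1$, we also identify the order-$m$ problem with the integer feasibility problem for semialgebraic sets in $m$ variables. In contrast, $m^\star$ is computable for plants with rational matrices and one input or one output. The negative results are worst-case statements, and the plants used to prove them have many outputs.

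Our approach is to build a plant whose stabilizing controllers of bounded order are confined near the real zeros of a given polynomial. It relies on the Pl\"ucker coordinates of a controller, a classical tool in pole placement \cite{BB}. The closest construction is the two-input reduction of Liu \cite{Liu} for real static gains. It places the residuals of equations in separate coefficients of the closed-loop polynomial through exponents with distinct sums, bounds them by stability, and reduces them further with a large variable. We use devices of the same kind. The present setting requires three further steps: the equations are imposed on the characteristic polynomial of $F$, their accuracy improves as any prescribed power of the size of the solution, and additional controller states are prevented from bypassing the integer constraint. The construction is also applied to controllers all of whose matrices are integer.

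Section~\ref{sec:pre} collects preliminaries and states the problem. Section~\ref{sec:main} contains the construction, the main theorems, and examples. Integer gains are treated in Section~\ref{sec:gain}, and Section~\ref{sec:conclude} closes the paper.

\textit{Notation:} We write transfer functions in the delay $q=z^{-1}$, and call a polynomial in $q$ \emph{stable} if it has no root in $|q|\le1$. For a polynomial, $\norm{\cdot}$ is the sum of the absolute values of its coefficients. For $\tau\in\R^r$, let $\sz{\tau}:=\max\{1,|\tau_1|,\ldots,|\tau_r|\}$. A \emph{semialgebraic set} is always given as a finite union of sets defined by polynomial equations and strict inequalities with integer coefficients. Algorithms are Turing machines with exact rational input.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Preliminaries}

For a controller \eqref{eq:ctr}, define $K(q):=J+qH(I-qF)^{-1}G$ and
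\begin{equation*}
\alpha(q):=\det(I-qF),\qquad \gamma(q):=\det(I-qA_{\mathrm{cl}}).
\end{equation*}
The controller is stabilizing if and only if $\gamma$ is stable. With $P(q):=qC(I-qA)^{-1}B$, we have
\begin{equation}\label{eq:gamma}
\gamma=\alpha\det(I-qA)\det(I-KP).
\end{equation}

Suppose that the plant has two inputs and $n_y$ outputs. We associate with the controller the alternating bilinear form
\begin{equation*}
\omega(a,b):=\alpha(q)\det\left(\begin{bmatrix}I_2&-K(q)\end{bmatrix}\begin{bmatrix}a&b\end{bmatrix}\right)
\end{equation*}
on $\R^{2+n_y}$, and extend it bilinearly to polynomial vectors. Its value on the first two unit vectors is $\alpha$. If $V_1$ consists of the first two rows of $[a\ \ b]$ and $V_2$ of the others, then
\begin{equation*}
\omega(a,b)=\det\begin{bmatrix}I-qF&qGV_2\\ H&V_1-JV_2\end{bmatrix}.
\end{equation*}
Hence, for constant $a$ and $b$, $\omega(a,b)$ is a polynomial in $q$ whose degree is at most the controller order. As a multiple of a $2\times2$ determinant, $\omega$ satisfies the Pl\"ucker relation
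\begin{equation}\label{eq:plucker}
\omega(a,b)\omega(a',b')-\omega(a,a')\omega(b,b')+\omega(a,b')\omega(b,a')=0.
\end{equation}
The next lemma specifies a plant by two polynomial vectors.

\begin{lemma}\label{lem:real}
Let $T(q)=[T_1\ \ T_2]$ be a $(2+n_y)\times2$ matrix over $\Z[q]$ that has rank two at every complex $q$ and satisfies $T(0)=[I_2\ \ 0]^\top$. Then, one can construct a controllable and observable two-input plant with integer matrices such that $\gamma=\omega(T_1,T_2)$ for every controller.
\end{lemma}

\begin{proof}
Let $D_p$ consist of the first two rows of $T$ and $N_p$ of the others. Realize $D_p(q)\xi=u$, $y=N_p(q)\xi$ with the past values of $\xi$ as the state. This realization is controllable, has integer matrices, and satisfies $\det(I-qA)=\det D_p$. An unobservable eigenvalue $z\ne0$ would give $T(1/z)\xi_0=0$ for some $\xi_0\neq0$, which is excluded. Thus, factoring out the unobservable subspace preserves $\det(I-qA)$. This subspace is rational, so the matrices remain integer in a basis of the quotient lattice. Finally, \eqref{eq:gamma} with $P=N_pD_p^{-1}$ gives $\gamma=\alpha\det(D_p-KN_p)=\omega(T_1,T_2)$.
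\end{proof}

We use two further facts. First, let $\pi$ be a polynomial of degree at most $j\ge1$, and let $\calI\subset[-\rho,\rho]$ be a closed interval of length $|\calI|>0$, where $\rho\ge1$. Lagrange interpolation at equally spaced points gives
\begin{equation}\label{eq:lagrange}
\norm{\pi}\le (j+1)\left(2j\rho/|\calI|\right)^{j}\max_{\calI}|\pi|.
\end{equation}
Second, by Matiyasevich's nine unknowns theorem \cite{Jones}, there is an integer polynomial $U(a,x_1,\ldots,x_9)$ such that membership in
\begin{equation}\label{eq:W}
W:=\{a\in\Z_{>0}: U(a,x)=0\text{ for some }x\in\Z_{\ge0}^9\}
\end{equation}
is undecidable.

\subsection{Problem formulation}

The number $m^\star$ is finite for every plant \eqref{eq:plant}. Indeed, there are a static gain $J_0$ and vectors $b$ and $c$ such that the SISO system $(A+BJ_0C,Bb,c^\top C)$ is controllable and observable \cite{BP}, and \cite[Theorem~1]{LLK} provides a stabilizing integer controller for it. Computing $m^\star$ therefore amounts to the following.

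\begin{problem}\label{prob}
Given a plant \eqref{eq:plant} with rational matrices and $m\ge0$, decide whether $m^\star\le m$.
\end{problem}

Appending zero states shows that $m^\star\le m$ if and only if there is a stabilizing integer controller of order exactly $m$. Transposing the plant and the controller transposes $A_{\mathrm{cl}}$, so the roles of inputs and outputs can be exchanged in all of our results. The next lemma shows that Problem~\ref{prob} has only $m$ integer unknowns.

\begin{lemma}\label{lem:semi}
Given a plant with rational matrices and $m\ge1$, one can compute a semialgebraic set $\Sigma\subset\R^m$ such that $m^\star\le m$ if and only if $\Sigma\cap\Z^m\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $\Sigma$ consist of those $a$ for which the companion matrix of $z^m+a_1z^{m-1}+\cdots+a_m$ is the state matrix of a stabilizing controller. It is computable by quantifier elimination \cite{Tarski}, and each of its integer points gives $m^\star\le m$. Conversely, take a stabilizing integer controller of order $m$. In the real Jordan form of $F$, link the blocks having the same eigenvalues by small entries on the block superdiagonal. This preserves stability and the characteristic polynomial, and makes $F$ cyclic, hence similar to an integer companion matrix.
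\end{proof}

\section{Main Result}\label{sec:main}

We now encode a polynomial equation in Problem~\ref{prob}. Let $t=(t_1,\ldots,t_r)$, let $f\in\Z[t]$ have a complex zero, and let
\begin{equation}\label{eq:beta}
\beta(q,t)=1+\beta_1(t)q+\cdots+\beta_m(t)q^m,\quad \beta_i\in\Z[t],
\end{equation}
where $\beta_1:=0$ if $m=0$. Ideally, the stabilizing controllers would have $\alpha=\beta(\cdot,\tau)$ with $f(\tau)=0$. Since stability is an open condition, this can hold only approximately. A small absolute error is not enough, because the size of an integer solution is unknown and the gradient of $f$ may be unbounded. We therefore make the error decay like a high power of $1/\sz{\tau}$.

In what follows, we construct a family of plants that are all stabilized by the desired controllers, merge the family into one plant, and analyze every stabilizing controller of bounded order.

\subsection{Proposed framework}\label{subsec:family}

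Fix integers $k\ge0$ and $d\ge1$ such that $f$ and $\beta$ have degree at most $d$ in $t$. Define
\begin{equation*}
p_i:=t_i\ \ (1\le i\le r),\qquad p_{r+1}:=\beta,\qquad p_{r+2}:=f.
\end{equation*}
Choose $n_y$ so that the unit vectors of $\R^{2+n_y}$ can be labeled $e_0,\ldots,e_{r+1}$ and $[g]$, where $g$ runs over the monomials in $t$ of degree at most $k+2d$. The first two unit vectors are $e_{r+1}$ and $[1]$, in this order. Put $e_{r+2}:=0$, and extend $g\mapsto[g]$ linearly to polynomials in $t$, whose coefficients may depend on other variables.

Introduce parameters $s_1,\ldots,s_{r+2}$, and one parameter $w_g$ for each monomial $g$ of degree at most $k+d$. Collect them as $\theta=(\theta_1,\ldots,\theta_\ell)$. With
\begin{equation*}
h:=1-q\beta_1+q\textstyle\sum_g w_g\,g,
\end{equation*}
define $T(q;\theta)=[T_1\ \ T_2]$ by
\begin{equation}\label{eq:T}
\begin{aligned}
T_1&:=e_{r+1}+\left[\frac{\beta h-1}{q}\right]+\sum_{i=1}^{r+2}s_i\left(qe_i+[p_ih]\right),\\
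T_2&:=qe_0+[h].
\end{aligned}
\end{equation}
The entries of $T$ belong to $\Z[q,\theta]$, and $T(0;0)=[I_2\ \ 0]^\top$.

For a complex zero $\tau$ of $f$, define a matrix $\Phi_\tau$ with two rows by
\begin{equation*}
\Phi_\tau e_0=\begin{bmatrix}1\\0\end{bmatrix},\ \
\Phi_\tau e_i=\begin{bmatrix}p_i(\tau)\\0\end{bmatrix},\ \
\Phi_\tau[g]=\begin{bmatrix}0\\ g(\tau)\end{bmatrix},
\end{equation*}
for $1\le i\le r+1$. The middle formula also holds for $i=r+2$ because $f(\tau)=0$. Writing $\tilde\beta:=\beta+q\sum_is_ip_i$, we obtain
\begin{equation}\label{eq:unimod}
\det(\Phi_\tau T)=\det\begin{bmatrix}\tilde\beta&q\\ (\tilde\beta h-1)/q&h\end{bmatrix}_{t=\tau}=1.
\end{equation}
Thus, $T$ has rank two everywhere, and Lemma~\ref{lem:real} applies whenever the $\theta_j$'s are replaced by polynomials in $q\Z[q]$. For a given controller, the closed-loop polynomials of all these plants are specializations of
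\begin{equation*}
X(q;\theta):=\omega(T_1,T_2)=\textstyle\sum_\mu X_\mu(q)\,\theta^\mu,
\end{equation*}
where $\mu$ runs over the multi-indices with $|\mu|\le3$. Each $\theta_j$ occurs with degree at most two.

If $\tau$ is a real zero of $f$, define a controller $K_\tau$ by
\begin{equation}\label{eq:Ktau}
\begin{bmatrix}I_2&-K_\tau\end{bmatrix}=\begin{bmatrix}1/\beta(q,\tau)&0\\0&1\end{bmatrix}\Phi_\tau.
\end{equation}
The first row of $K_\tau$ is a constant row divided by $\beta(q,\tau)$, and the second row is constant. Hence, $K_\tau$ has a realization of order $m$ with a companion state matrix and $\alpha=\beta(\cdot,\tau)$. By \eqref{eq:unimod}, it achieves $X\equiv1$, so it stabilizes every plant of the family.

For the converse direction, let $\calI_0:=[1/8,1/4]$, and define for any controller the functions of $q$
\begin{equation*}
v_g:=\omega(e_0,[g]),\qquad \varphi_i:=\omega(e_i,[1])/v_1.
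\end{equation*}
Note that $\varphi_{r+1}=\alpha/v_1$ and $\varphi_{r+2}=0$. For $K_\tau$, we have $v_g=g(\tau)$. The next lemma shows that $g\mapsto v_g$ behaves like an evaluation whenever $X$ depends weakly on $\theta$.

\begin{lemma}\label{lem:mult}
Let a controller of any order satisfy $|X_0|\ge c_0>0$ on $\calI_0$ and $\norm{X_\mu}\le\eps$ for all $\mu\neq0$. If $\eps\ge0$ is small enough, then, uniformly on $\calI_0$, $v_1=X_0+O(\eps)$ and
\begin{equation}\label{eq:mult}
v_{p_ig}=\varphi_iv_g+O(\eps)
\end{equation}
for $1\le i\le r+2$ and all monomials $g$ of degree at most $k+d$. The threshold for $\eps$ and the implied constants depend only on $f$, $\beta$, $d$, $k$, and $c_0$.
\end{lemma}

\begin{proof}
Fix $q\in\calI_0$. Put $\tilde h:=h/q$, $\tilde s_{r+1}:=1+qs_{r+1}$, and $\tilde s_i:=qs_i$ for $i\ne r+1$. Then, \eqref{eq:T} reads $T_1=\sum_i\tilde s_i(e_i+[p_i\tilde h])-[1]/q$ and $T_2=q(e_0+[\tilde h])$, so that
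\begin{equation*}
X=\omega(e_0+[\tilde h],[1])+q\sum_i\tilde s_i\,\omega(e_i+[p_i\tilde h],e_0+[\tilde h]).
\end{equation*}
We let $\tilde s$ be zero or a unit vector, and let $\tilde h\in\{0,g,-g\}$. Each choice corresponds to a value of $\theta$ that is bounded uniformly in $q$, so $X=X_0+O(\eps)$ for each of them. The choices with $\tilde s=0$ give
\begin{equation*}
v_1=X_0+O(\eps),\qquad \omega([g],[1])=O(\eps).
\end{equation*}
The others then give $\omega(e_i+[p_i\tilde h],e_0+[\tilde h])=O(\eps)$. Taking $\tilde h=0$, and subtracting the cases $\tilde h=\pm g$ from each other, we get
\begin{equation*}
\omega(e_i,e_0)=O(\eps),\qquad \omega(e_i,[g])=v_{p_ig}+O(\eps).
\end{equation*}
Finally, \eqref{eq:plucker} applied to $(e_i,e_0,[g],[1])$ yields
\begin{equation*}
\omega(e_i,[g])\,v_1=\omega(e_i,[1])\,v_g+O(\eps^2).
\end{equation*}
Since $|v_1|\ge c_0/2$ for small $\eps$, \eqref{eq:mult} follows.
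\end{proof}

We now enforce the hypotheses of Lemma~\ref{lem:mult} with a single plant, for all controllers of order at most a given $N$. For these controllers, every $X_\mu$ has degree at most $L:=N+m+2$. Let $\Lambda:=4\ell^3$ and
\begin{equation}\label{eq:bj}
b_j:=1+j\Lambda+j^2\Lambda^2+j^3\Lambda^3,\qquad j=1,\ldots,\ell.
\end{equation}
The digits of $\sum_j\mu_jb_j$ in base $\Lambda$ are $\sum_j\mu_jj^i$ for $i=0,1,2,3$. These power sums determine $\mu$, since $|\mu|\le3$. Thus, the numbers $\sum_j\mu_jb_j$ are distinct and less than $\Lambda^4$. Let $\nu$ be the least positive integer with $2^\nu\ge2\Lambda^4(L\nu+1)$, and define
\begin{equation*}
M:=L\nu+1,\qquad \Delta:=M\Lambda^4,\qquad R:=2^\Delta/\eps,
\end{equation*}
where $1/\eps$ is a positive integer. Our plant is the one given by Lemma~\ref{lem:real} after the substitution
\begin{equation}\label{eq:subst}
\theta_j=R\,q^{Mb_j},\qquad j=1,\ldots,\ell.
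\end{equation}
Its order is at most $2\Delta$, as the resulting $T$ has degree less than $\Delta$.

\begin{lemma}\label{lem:merge}
If a controller of order at most $N$ stabilizes this plant, then $\norm{X_\mu}\le\eps$ for all $\mu\ne0$, $\norm{X_0}\le3^L$, and $|X_0(q)|\ge3^{-L}$ for all complex $|q|\le1/3$.
\end{lemma}

\begin{proof}
We have
\begin{equation*}
\gamma(q)=\textstyle\sum_\mu R^{|\mu|}q^{M\sum_j\mu_jb_j}X_\mu(q).
\end{equation*}
Since $M>L$, no two summands share a power of $q$, and $\deg\gamma<\Delta$. Stability implies that $\gamma$ is a product of fewer than $\Delta$ factors $1-\zeta q$ with $|\zeta|<1$. Thus, $\norm{\gamma}\le2^\Delta$, which proves the first claim.

Write $X_0=\prod_{j=1}^L(1-\zeta_jq)$. As $X_0\equiv\gamma$ modulo $q^M$, Newton's identities show that the reciprocal roots of $X_0$ and $\gamma$ have the same power sums up to order $M-1=L\nu$. Hence, the first $L$ power sums of $\zeta_1^\nu,\ldots,\zeta_L^\nu$ have modulus at most $\Delta$. By Newton's identities and induction, the $i$-th elementary symmetric function of these numbers has modulus at most $\Delta^i$. It follows that $|\zeta_j|^\nu\le2\Delta\le2^\nu$. Thus, $|\zeta_j|\le2$ for all $j$, which gives the other claims.
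\end{proof}

\subsection{Recovering a solution from a stabilizing controller}

The errors in \eqref{eq:mult} are absolute, whereas $v_g$ can be as large as the $k$-th power of the $\varphi_i$'s. Dividing by such a large $v_g$ gives the accuracy that we need. The following proposition concerns all real controllers.

\begin{proposition}\label{prop:encode}
Let $f\in\Z[t]$ have a complex zero, and let $\beta$ be as in \eqref{eq:beta}. Let $N\ge m\ge1$ and $\kappa\ge0$ be integers, and let $\delta>0$ be rational. Put $d:=\max\{\deg f,\deg_t\beta,N+1\}$. Then, one can construct a two-input plant with integer matrices such that the following hold:
\begin{enumerate}
\item[(P1)] For each real zero $\tau$ of $f$, there is a stabilizing controller of order $m$ with a companion state matrix and $\alpha=\beta(\cdot,\tau)$.
\item[(P2)] For each stabilizing controller of order at most $N$, there are $\tau\in\R^r$ and $\psi\in\R[q]$ such that
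\begin{equation*}
|f(\tau)|+\norm{\alpha-\beta(\cdot,\tau)\psi}\le\delta\sz{\tau}^{-\kappa},
\end{equation*}
$\psi(0)=1$, $\deg\psi\le N$, and $\psi$ has no root in $|q|\le1/3$.
\item[(P3)] The order and the number of outputs of the plant are bounded by a polynomial in $d+\kappa$ that depends only on $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the plant defined by \eqref{eq:subst} with
\begin{equation*}
k:=d+(N+1)(2d+\kappa).
\end{equation*}
Then, (P1) follows from \eqref{eq:Ktau}. Since $n_y$, $\ell$, $L$, $\nu$, and $\Delta$ are polynomially bounded in $d+\kappa$ and do not depend on $\eps$, (P3) holds as well.

We prove (P2) for small $\eps$. Below, the implied constants and the constants $c_1,c_2>0$ depend only on $f$, $\beta$, $N$, and $\kappa$. They arise from finite sums, \eqref{eq:lagrange}, and Markov's inequality, so they can be computed, and so can an admissible $\eps$.

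Fix a stabilizing controller of order at most $N$. By Lemmas~\ref{lem:mult} and~\ref{lem:merge} and \eqref{eq:lagrange}, $\norm{v_1-X_0}=O(\eps)$. Hence,
\begin{equation}\label{eq:v1}
\norm{v_1}=O(1),\qquad |v_1(q)|\ge3^{-L}/2\ \text{ for }|q|\le1/3.
\end{equation}
Let $\varphi:=(\varphi_1,\ldots,\varphi_r)$ and $\rho:=\max_{q\in\calI_0}\sz{\varphi(q)}$. Iterating \eqref{eq:mult} for $i\le r$ gives, on $\calI_0$,
\begin{equation}\label{eq:iter}
v_{g'g}=g'(\varphi)\,v_g+O(\eps\rho^{\deg g'})
\end{equation}
for all monomials with $\deg(g'g)\le k+d$.

\emph{Step 1: Reducing the error.} If $\rho=1$, let $g_*:=1$. Otherwise, let $g_*:=t_j^k$, where $\max_{\calI_0}|\varphi_j|=\rho$. By \eqref{eq:v1} and \eqref{eq:iter} with $g=1$ and $g'=g_*$, we have $\max_{\calI_0}|v_{g_*}|\ge2c_1\rho^k$. Since $v_{g_*}$ is a polynomial of degree at most $N$, Markov's inequality for its derivative gives a closed interval $\calI\subset\calI_0$ of length at least $c_2$ on which $|v_{g_*}|\ge c_1\rho^k$. Put $\eta:=\eps\rho^{d-k}\le1$. By \eqref{eq:iter},
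\begin{equation}\label{eq:ratio}
v_{gg_*}/v_{g_*}=g(\varphi)+O(\eta)\quad\text{on }\calI
\end{equation}
for every $g\in\R[t]$ with degree at most $d$ and coefficients $O(1)$. Apply this to $g=f$ and, at each $q\in\calI$, to $g=\beta(q,\cdot)$. Comparing with \eqref{eq:mult} for the monomial $g_*$ and $i=r+2,\,r+1$, we obtain
\begin{equation}\label{eq:fbeta}
f(\varphi)=O(\eta),\quad \alpha/v_1=\beta(q,\varphi)+O(\eta)\quad\text{on }\calI.
\end{equation}

\emph{Step 2: $\varphi$ is nearly constant.} Fix $i\le r$. The $N+2$ polynomials $v_{t_i^jg_*}$, $j=0,\ldots,N+1$, have degree at most $N$, so they are linearly dependent over $\R$. That is, $v_{\pi(t_i)g_*}=0$ for a real polynomial $\pi$ with $\norm{\pi}=1$ and $\deg\pi\le N+1\le d$. By \eqref{eq:ratio}, $\pi=O(\eta)$ on $\varphi_i(\calI)$, which is a closed interval in $[-\rho,\rho]$. Since $\norm{\pi}=1$, \eqref{eq:lagrange} shows that this interval has length $O(\rho\eta^{1/(N+1)})$.

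\emph{Step 3: Choice of $\tau$ and $\psi$.} Let $\tau:=\varphi(q_0)$ for any $q_0\in\calI$. Then, $\sz{\tau}\le\rho$ and $f(\tau)=O(\eta)$. Put $\eta':=\rho^d\eta^{1/(N+1)}$. Step~2 gives $\beta(q,\varphi(q))=\beta(q,\tau)+O(\eta')$ on $\calI$. By \eqref{eq:v1} and \eqref{eq:fbeta}, the polynomial $\alpha-\beta(\cdot,\tau)v_1$ is $O(\eta')$ on $\calI$. Its degree is at most $N+m$, so \eqref{eq:lagrange} yields
\begin{equation*}
\norm{\alpha-\beta(\cdot,\tau)v_1}=O(\eta').
\end{equation*}
In particular, $v_1(0)=1+O(\eta')$. By \eqref{eq:v1}, $\psi:=v_1/v_1(0)$ has no root in $|q|\le1/3$ and satisfies $\norm{\psi-v_1}=O(\eta')$. Since $\norm{\beta(\cdot,\tau)}=O(\rho^d)$, the left-hand side in (P2) is
\begin{equation*}
O(\rho^{2d}\eta^{1/(N+1)})=O(\eps^{1/(N+1)}\rho^{-\kappa})
\end{equation*}
by the choice of $k$. For small $\eps$, this is at most $\delta\sz{\tau}^{-\kappa}$.
\end{proof}

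The factor $\psi$ cannot be removed when $N>m$, since stable modes can be appended to any controller. It is also the means by which integer controllers are obtained in \cite{LLK}: additional states can make $\alpha$ an integer polynomial although the original denominator is not. To rule this out, we impose a linear relation on the poles that no nontrivial Galois conjugate can satisfy. For $x\in\R^9$, define $\lambda_0:=5$ and
\begin{equation}\label{eq:lambda}
\begin{aligned}
\lambda_i(x)&:=\lambda_{i-1}(x)+1+x_i,\qquad i=1,\ldots,9,\\
\lambda_{10}(x)&:=184+\textstyle\sum_{i=1}^9 i\,\lambda_i(x).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:gap}
Given $Q\in\Z[x_1,\ldots,x_9]$ of degree less than $D\ge1$ and $N\ge10$, one can construct a two-input plant with integer matrices such that the following hold:
\begin{enumerate}
\item[(G1)] It has a stabilizing real controller of order $10$.
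\item[(G2)] For each zero $x\in\Z_{\ge0}^9$ of $Q$, it has a stabilizing controller with $F=\operatorname{diag}(\lambda_1(x),\ldots,\lambda_{10}(x))$.
\item[(G3)] For each stabilizing integer controller of order at most $N$, the eigenvalues of $F$ in $|z|\ge4$ are exactly $\lambda_1(x),\ldots,\lambda_{10}(x)$ for some zero $x\in\Z_{\ge0}^9$ of $Q$.
\item[(G4)] Its order and its number of outputs are bounded by a fixed polynomial in $N+D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $t^2:=(t_1^2,\ldots,t_9^2)$, $\tilde Q(x):=(2x_1-1)Q(x)$, and $S:=(N+10)^{10}$. Apply Proposition~\ref{prop:encode} to
\begin{equation*}
f(t)=\tilde Q(t^2),\qquad \beta(q,t)=\textstyle\prod_{i=1}^{10}(1-\lambda_i(t^2)q),
\end{equation*}
with $\kappa=2N+20+2S+2D$ and a small $\delta$. Any $\tau$ with $\tau_1^2=1/2$ gives (G1). The choice $\tau_i=\sqrt{x_i}$ gives (G2), because the $\lambda_i(x)$'s are distinct. Property (G4) follows from (P3).

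To prove (G3), take $\tau$ and $\psi$ from (P2), and write $\lambda_i:=\lambda_i(\tau^2)$. The implied constants below are computable from $Q$, $D$, and $N$, and determine how small $\delta$ must be.

\emph{Step 1: Location of the eigenvalues.} By \eqref{eq:lambda}, $\lambda_1\ge6$, $\lambda_{i+1}\ge\lambda_i+1$, and $\lambda_{10}=O(\sz{\tau}^2)$. Consider the monic polynomials
\begin{equation*}
\chi(z):=z^{N+10}\alpha(1/z),\quad \chi_0(z):=z^N\psi(1/z)\prod_{i=1}^{10}(z-\lambda_i).
\end{equation*}
The first has integer coefficients, and its nonzero roots are the nonzero eigenvalues of $F$. The second has $N$ roots in $|z|<3$ besides the $\lambda_i$'s. Put $\eta:=\delta^{1/2}\sz{\tau}^{-2S-2D}$, which is at most $1/4$ for small $\delta$. By (P2), $|\chi-\chi_0|=O(\delta^{1/2}\eta)$ for $|z|\le\lambda_{10}+1$. On the other hand, $|\chi_0|\ge2^{-9}\eta$ on the circles $|z-\lambda_i|=\eta$ and $|z|=4$. For small $\delta$, Rouch\'e's theorem shows that $\chi$ has exactly one root $z_i$ within $\eta$ of each $\lambda_i$, and that all other roots lie in $|z|<4$. By conjugate symmetry, the $z_i$'s are real, and $4<z_1<\cdots<z_{10}$.

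\emph{Step 2: An exact relation.} The number
\begin{equation*}
\xi:=z_{10}-184-\textstyle\sum_{i=1}^9 iz_i
\end{equation*}
is an algebraic integer, and $|\xi|\le46\eta$ by \eqref{eq:lambda}. Its conjugates are obtained by replacing the $z_i$'s with roots of $\chi$. There are at most $S$ of them, each of modulus $O(\sz{\tau}^2)$. Their product is therefore an integer of modulus $O(\eta\sz{\tau}^{2S})=O(\delta^{1/2})$. For small $\delta$, it vanishes, and hence $\xi=0$.

\emph{Step 3: The $z_i$'s are integers.} Every element $\sigma$ of the Galois group of $\chi$ satisfies
\begin{equation}\label{eq:galois}
\operatorname{Re}\sigma z_{10}=184+\textstyle\sum_{i=1}^9 i\operatorname{Re}\sigma z_i.
\end{equation}
Every root of $\chi$ has its real part in $(-4,z_{10}]$, and $4\sum_{i=1}^9i=180$. If $\sigma z_j=z_{10}$ for some $j\le9$, then \eqref{eq:galois} gives $\operatorname{Re}\sigma z_{10}>z_{10}$, which is impossible. Thus, $z_{10}$ is not conjugate to any of $z_1,\ldots,z_9$. Since \eqref{eq:galois} also gives $\operatorname{Re}\sigma z_{10}>4$, we have $\sigma z_{10}=z_{10}$ for all $\sigma$. Now \eqref{eq:galois} and $\xi=0$ imply
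\begin{equation*}
\sum_{j=1}^9\sum_{i=j}^9\operatorname{Re}\sigma z_i=\sum_{j=1}^9\sum_{i=j}^9z_i.
\end{equation*}
The numbers $\sigma z_j,\ldots,\sigma z_9$ are distinct roots of $\chi$ other than $z_{10}$. Hence, each inner sum on the left is at most the one on the right, with equality only if $\sigma$ preserves $\{z_j,\ldots,z_9\}$. Equality must hold for every $j$, so $\sigma$ fixes every $z_i$. The $z_i$'s are thus rational algebraic integers, that is, integers.

\emph{Step 4: Decoding.} Let $z_0:=5$ and $x_i:=z_i-z_{i-1}-1\in\Z$ for $1\le i\le9$. Then, $|x_i-\tau_i^2|\le2\eta<1$, so $x_i\ge0$. Moreover,
\begin{equation*}
\tilde Q(x)=f(\tau)+O(\eta\sz{\tau}^{2D})=O(\delta^{1/2}).
\end{equation*}
For small $\delta$, this integer is zero, and $Q(x)=0$ because $2x_1-1\ne0$. Finally, $z_i=\lambda_i(x)$ holds for $i\le9$ by definition, and for $i=10$ by $\xi=0$.
\end{proof}

\subsection{Main theorems}

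We first show that Lemma~\ref{lem:semi} has a converse. Apart from a normalization, the admissible integer denominators can be the integer points of any semialgebraic set.

\begin{theorem}\label{thm:univ}
Let $m\ge1$, and let $\Sigma\subset\R^m$ be a semialgebraic set on which the last coordinate does not vanish. One can construct a two-input plant with integer matrices such that, for $a\in\Z^m$, there is a stabilizing integer controller with
\begin{equation*}
\det(zI-F)=z^m+a_1z^{m-1}+\cdots+a_m
\end{equation*}
if and only if $a\in\Sigma$. Consequently, for each fixed $m\ge1$, Problem~\ref{prob} and the problem of deciding whether a semialgebraic subset of $\R^m$ contains an integer point are computably reducible to each other.
\end{theorem}

\begin{proof}
Write $\Sigma$ as a union of $\bar\jmath\ge1$ sets of the form
\begin{equation*}
\{a: g_{j0}(a)=0,\ g_{jl}(a)>0\text{ for }1\le l\le l_j\},
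\end{equation*}
where we may assume that $g_{j1}=a_m^2$. Let $D$ bound the degrees of these polynomials. Take $t=(a,(y_{jl}))$ with auxiliary variables $y_{jl}$, and apply Proposition~\ref{prop:encode} to $\beta=1+\sum_ia_iq^i$ and
\begin{equation*}
f=\prod_{j}\Big(g_{j0}(a)^2+\sum_{l\ge1}\big(g_{jl}(a)-1-y_{jl}^2\big)^2\Big),
\end{equation*}
with $N=m$, $\kappa=m+D$, and $\delta<4^{-\bar\jmath}$. Since $f$ is nonconstant, it has a complex zero. A positive integer is at least one, so each $a\in\Sigma\cap\Z^m$ extends to a real zero of $f$, and (P1) gives the required controller.

Conversely, let a stabilizing integer controller of order $m$ have $\alpha=1+\sum_ia_iq^i$. Take $\tau=(a',y')$ and $\psi=\sum_l\psi_lq^l$ from (P2), and put $\eta:=\delta\sz{\tau}^{-\kappa}$. Some factor of $f(\tau)$ is less than $1/4$. For its index $j$,
\begin{equation}\label{eq:half}
|g_{j0}(a')|<1/2,\qquad g_{jl}(a')>1/2\quad(l\ge1),
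\end{equation}
and in particular $|a'_m|>1/2$. The coefficients of $q^{2m},\ldots,q^{m+1}$ in $\beta(\cdot,\tau)\psi$ have modulus at most $\eta$, because $\deg\alpha\le m$. Considering them in this order gives $\psi_l=O(\eta\sz{\tau}^{m-l})$ for $l=m,\ldots,1$. Therefore,
\begin{equation*}
a-a'=O(\eta\sz{\tau}^m)=O(\delta\sz{\tau}^{-D}),
\end{equation*}
and $g_{jl}(a)-g_{jl}(a')=O(\delta)$ for all $l\ge0$, with constants computable from $\Sigma$. Choose $\delta$ so that these differences have modulus less than $1/2$. Since the $g_{jl}(a)$'s are integers, \eqref{eq:half} implies $a\in\Sigma$.

For the last claim, one reduction is Lemma~\ref{lem:semi}. For the other, given any semialgebraic set, translate its part with $a_m\ge0$ by one in the last coordinate. This preserves the existence of an integer point and makes the first claim applicable.
\end{proof}

Combining the above results with the undecidability of \eqref{eq:W} gives the main theorem.

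\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following hold for the class of controllable and observable plants \eqref{eq:plant} with integer matrices, two inputs, and any number of outputs.
\begin{enumerate}
\item For each fixed $m\ge9$, no algorithm decides whether $m^\star\le m$. This remains true when the order and the number of outputs of the plant are bounded by a suitable constant depending only on $m$.
\item For any function $\phi:\Z_{\ge0}\to\R$, no algorithm computes for every plant an integer $\hat m$ such that
\begin{equation*}
m^\star\le\hat m\le\phi(m^\star)\,n^c.
\end{equation*}
\item For each fixed $N\ge10$, no algorithm computes for every plant a number $\bar\lambda$ such that, whenever $m^\star=10$, some stabilizing integer controller of order at most $N$ has all eigenvalues of $F$ in $|z|\le\bar\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
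For 1), given $a\in\Z_{>0}$, apply Theorem~\ref{thm:univ} to the set of $x\in\R^m$ with positive coordinates and $U(a,x_1-1,\ldots,x_9-1)=0$. The resulting plant has $m^\star\le m$ if and only if $a\in W$. By (P3), its dimensions are bounded independently of $a$.

For 2) and 3), apply Proposition~\ref{prop:gap} to $Q=U(a,\cdot)$ and $D=\deg U+1$. By (G2) and (G3), we have $m^\star=10$ if $a\in W$, and $m^\star>N$ otherwise. By (G4), there is a constant $c>0$ such that $n^c\le\sqrt N$ for all $a$ and all $N\ge10$. Given $\phi$, fix $N\ge\max\{10,\phi(10)^2\}$. Then, $\hat m\le N$ if and only if $a\in W$, which proves 2). If $\bar\lambda$ in 3) were computable, then by (G3) and \eqref{eq:lambda}, $a\in W$ would hold if and only if $U(a,\cdot)$ has an integer zero in $[0,\bar\lambda]^9$. This would decide membership in $W$.
\end{proof}

\begin{remark}
By (G1), the plants used for 2) and 3) always have an explicit stabilizing real controller of order $10$. Thus, having a pre-designed controller of low order does not help. On the other hand, if a bound on the entries of $F$ is prescribed, Problem~\ref{prob} becomes decidable by enumerating $F$ and applying \cite{Tarski}. Statement 3) shows that no computable choice of this bound is sufficient.
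\end{remark}

\begin{remark}
By Theorem~\ref{thm:univ}, Problem~\ref{prob} is decidable for $m=1$, since a semialgebraic subset of $\R$ is a finite union of points and intervals with computable algebraic endpoints. For $2\le m\le8$, it is at least as hard as Hilbert's tenth problem in $m$ unknowns. We do not settle these cases.
\end{remark}

\subsection{Plants with one input or one output}

The construction depends on the quadratic relation \eqref{eq:plucker}, which has no counterpart for a single input. In that case, an elementary argument determines $m^\star$.

Let $D_p:=\det(I-qA)$ and $N_p:=D_pP$. A controller of order $m$ has $K=N_c/\alpha$, where $N_c$ is a row of real polynomials of degree at most $m$. Conversely, every such pair with $\alpha=1+\sum_{i=1}^ma_iq^i$ is realized in observer canonical form, where $F$ is integer if $a\in\Z^m$. By \eqref{eq:gamma}, $\gamma=\alpha D_p-N_cN_p$. Identifying $\gamma$ with the vector of its coefficients of $q,\ldots,q^{n+m}$, we can write
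\begin{equation}\label{eq:affine}
\gamma=\gamma_0+\Gamma_1a+\Gamma_2b,
\end{equation}
where $b$ collects the coefficients of $N_c$, and $\gamma_0$, $\Gamma_1$, and $\Gamma_2$ are rational. This leads to Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Finding $m^\star$ for a single-input plant.}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\Require Rational $A$, $B$, $C$.
\For{$m=0,1,2,\ldots$}
\State Form \eqref{eq:affine}. Find an integer matrix $\Pi$ with $\ker\Pi=\operatorname{im}\Gamma_2$ such that $\Pi\gamma_0$ and $\Pi\Gamma_1$ are integer.
\For{each integer vector $\zeta$ with $\norm{\zeta}_1\le2^{n+m}\norm{\Pi}_1$}
\State Test if $\Pi\gamma_0+\Pi\Gamma_1a=\zeta$ for some $a\in\Z^m$.
\State Test if $\Pi\gamma=\zeta$ for some stable $\gamma$.
\If{both tests succeed}
\State Solve \eqref{eq:affine} for $b$, and \Return $m$, $a$, $b$.
\EndIf
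\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
For a plant \eqref{eq:plant} with rational matrices and one input, Algorithm~\ref{alg} returns $m^\star$ and a stabilizing integer controller of that order. By transposition, the same is possible for one output.
\end{theorem}

\begin{proof}
Step~4 is a system of linear Diophantine equations, which is solved by the Hermite normal form. Step~5 is decidable by \cite{Tarski}. When it succeeds, a rational $\gamma$ can be found, since stability is an open condition and $\{\gamma:\Pi\gamma=\zeta\}$ is a rational affine space. If both tests succeed, then $\gamma-\gamma_0-\Gamma_1a\in\operatorname{im}\Gamma_2$, so Step~7 gives a stabilizing integer controller. Conversely, for any such controller of order $m$, we have $\norm{\gamma}\le2^{n+m}$, and $\zeta=\Pi\gamma$ is an integer vector by \eqref{eq:affine}. This $\zeta$ appears in Step~3 and passes both tests. The algorithm terminates because $m^\star$ is finite.
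\end{proof}

We do not claim that Algorithm~\ref{alg} is efficient. Already the case $m=0$ is NP-hard for this class of plants \cite{Ahmadi}.

\subsection{Numerical examples}

Consider the SISO plant $(z-2)/(z^2-100z)$, for which $D_p=1-100q$ and $N_p=q(1-2q)$. Eliminating $N_c$ leaves the single condition $\gamma(1/2)=-49\,\alpha(1/2)$, that is,
\begin{equation*}
\det(2I-A_{\mathrm{cl}})=-196\det(2I-F).
\end{equation*}
Over stable closed-loop polynomials, the left-hand side takes exactly the values in $(1,3^{m+2})$. A real controller of order one therefore suffices. An integer controller needs $3^{m+2}>196$, and hence $m\ge3$. Order three is attained with $\det(zI-F)=z^3-2z^2-1$ and all closed-loop poles at $2-196^{1/5}\approx-0.874$. Thus, $m^\star=3$.

For two inputs, apply Theorem~\ref{thm:univ} to $\Sigma=\{a\in\R^2:a_1^2-61a_2^2=1,\ a_2>0\}$. The denominators $z^2+a_1z+a_2$ of the second-order stabilizing integer controllers of the resulting plant are given by the solutions of this Pell equation. The smallest ones are
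\begin{equation*}
z^2\pm1766319049\,z+226153980.
\end{equation*}

\section{Application to Integer Gains}\label{sec:gain}

This section considers \emph{fully integer} controllers, for which all of $F$, $G$, $H$, and $J$ are integer matrices. For them, the family \eqref{eq:T} gives undecidability already at order zero. If finitely many plants are to be stabilized at once, no restriction on the order is needed.

\begin{theorem}\label{thm:gain}
For two-input plants \eqref{eq:plant} with integer matrices and any number of outputs, the following are undecidable:
\begin{enumerate}
\item whether a given plant has a stabilizing fully integer controller of order at most $N$, for each fixed $N\ge0$;
\item whether a given finite set of plants has a common stabilizing fully integer controller, of unrestricted order.
\end{enumerate}
\end{theorem}

\begin{proof}
It is undecidable whether a nonconstant $f\in\Z[t]$ has an integer zero, as follows from \eqref{eq:W} by writing each unknown as a sum of four squares. Form \eqref{eq:T} with $m=0$, $\beta=1$, $k=0$, and $d=\deg f$. An integer zero $\tau$ gives the integer static gain $K_\tau$, which stabilizes every plant of the family.

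Conversely, suppose that a fully integer controller satisfies $X\equiv1$. Lemma~\ref{lem:mult} with $\eps=0$ gives $v_1=1$, so $\varphi_i\in\Z[q]$. It also gives $v_g=g(\varphi)$ for $\deg g\le d$, and $v_f=0$. These identities hold on $\calI_0$, hence for all $q$, and so $\varphi(0)$ is an integer zero of $f$.

It remains to force $X\equiv1$. With a fully integer controller, $\gamma$ has integer coefficients. If $\gamma$ is stable, then $\gamma=1$, since otherwise its leading coefficient would be a nonzero integer of modulus less than one. For 1), take the plant with $\theta_j=q^{(N+3)b_j}$, where $b_j$ is given by \eqref{eq:bj}. As $\deg X_\mu\le N+2$, the $X_\mu$'s occupy disjoint sets of coefficients of $\gamma$, and $\gamma=1$ implies $X\equiv1$. For 2), take the plants with $\theta=q\theta'$ for $\theta'\in\{0,1,2\}^\ell$. Then, $X(q;q\theta')=1$ on this grid, and $X\equiv1$ because $X$ has degree at most two in each $\theta_j$.
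\end{proof}

\section{Conclusion}\label{sec:conclude}

Every controllable and observable plant has a stabilizing controller with an integer state matrix, but the least order of such a controller cannot be computed in general. For plants with rational matrices, the order is computable with one input or one output. With two inputs and sufficiently many outputs, it cannot even be approximated within a small power of the plant order. Design methods for encrypted control that guarantee a nearly minimal order must therefore restrict the plants or the size of the controller coefficients. The orders $2$ to $8$, and plants with two inputs and few outputs, remain open.

\end{document}
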